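# Biased Locally, Exact When Cold: Debiasing Replica Exchange by Swaps Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange with unadjusted discrete Langevin kernels is biased, and a recent example shows that no swap rule can restore the joint target. The sampler, however, returns only the cold replica. We determine when swaps alone can make that replica exact. For two replicas, we give a closed-form memoryless rule that removes the cold bias entirely. Its sufficient condition is sharp up to a factor of eight and does not involve the mixing time of the cold chain. For general ladders, we find the exact amount of hot-chain work required, which is a Lovász–Winkler access time when there is one hot temperature. With history, the cold asymptotic variance can also be made zero. Rules that see only energies behave in the opposite way. We derive an exact formula for their worst-case bias over unobserved coordinates. It shows that no such rule improves on the uncoupled cold chain, and it identifies the unbiased ones through a time-reversal property of the cold sample's past.

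## 1 Introduction

Discrete Langevin samplers (DLS) approximate a target $\pi\propto e^{U}$ by updating all coordinates in parallel (Zhang et al., 2022). Parallel tempering (PT) helps them cross energy barriers by exchanging states with replicas that target $\pi_\tau\propto e^{U/\tau}$. Without a Metropolis–Hastings (MH) correction, the local kernels are biased, and one may hope to compensate in the swap.

Let $\Delta$ and $\Delta'$ be the cold energy minus the hot energy before and after the local moves, and let $r=e^{1-1/\tau_2}$. Liang et al. (2025) and Zheng et al. (2026) replace the Metropolis swap probability $S$ by a history-dependent one:

$$S=\min\{1,r^{-\Delta'}\},\qquad \tilde S=\min\{1,r^{-\Delta-\Delta'}\}.\tag{1}$$

Anonymous (2027) shows that $\tilde S$ can violate detailed balance. That paper also gives a two-state example in which no swap rule preserves $\pi\otimes\pi_{\tau_2}$. It therefore corrects the local dynamics, obtaining the samplers A-DULA and AV-DULA, whose bias under PT is $O(h^\gamma)$ at step size $h$.

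This obstruction concerns the joint law, while the hot samples are discarded. We therefore ask: *Can swaps alone make the cold replica exact, and at what price?* We make three contributions.

1) We construct a memoryless two-replica rule with an exact cold marginal (Theorem 3). It applies to A-DULA and AV-DULA at every sufficiently small positive step size, and to the two-state example above.

2) We find the exact hot-chain work needed for debiasing, over all ladders and all history-dependent rules (Theorem 5). This price can be exponential in the dimension (Proposition 6). Above it, history reduces the error of cold averages to $O(1/T)$ (Theorem 7).

3) We compute the worst-case bias of every rule that ignores part of the state, as all energy-based rules do (Theorem 8). This classifies the unbiased history-dependent rules and gives a zero–one law for the rules in (1).

### 1.1 Related work

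**Swap Rules and Their Bias.** The closest result is the example in Anonymous (2027, Appendix D.2), whose local samplers extend those of Gissler et al. (2026). Infinite swapping (Dupuis et al., 2012), non-reversible PT (Syed et al., 2022), and the treatment of replica exchange by Díaz-Pérez & Mulet (2026) all use exchanges that preserve a product law. Urano & Okamoto (2015) and Deng et al. (2023) use history-dependent schedules, and the latter discuss the resulting bias. We know of no earlier description of the cold marginals that swaps can attain, or of the history-dependent rules that are unbiased.

**Control of Markov Chains.** Several of our tools are classical. Lemma 1 is the occupation-measure description of a Markov decision process (Altman, 1999). Theorem 5 uses the exit frequencies of Lovász & Winkler (1995) and a relaxation in the spirit of Whittle (1988). Wang et al. (2021) correct arbitrary local dynamics by regeneration, which supplies fresh states, whereas a swap only rearranges existing ones. Theorem 7 uses the steering argument of Blackwell (1956), which is related to herding (Welling, 2009). The register used for Theorem 8 resembles the bit tape of Mandal & Jarzynski (2012).

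## 2 Motivation: Cold Marginal before Joint Law

Let $\mathcal X$ be finite and $\pi>0$. A *system* consists of $K$ slots with Markov kernels $P_1,\dots,P_K$. All entries of these kernels are assumed positive, as they are for DLS, A-DULA and AV-DULA. Let $\nu_k$ be the stationary law of $P_k$. Slot 1 is cold. We write $P=P_1$ and $\mathbf P=P_1\otimes\dots\otimes P_K$.

In each round, every replica moves independently with the kernel of its slot. A *swap rule* then permutes the replicas among the slots, possibly using the entire history and extra randomness. Let $X_t$ be the state in slot 1 after round $t$, and let $\mu_T=T^{-1}\sum_{t\le T}\mathrm{Law}(X_t)$.

A law is *attainable* if it is a limit point of $\mu_T$ under some rule. Attainable joint laws are defined in the same way. For a law $\Psi$ on $\mathcal X^K$, let $[\Psi]$ denote the law of the unordered collection of states.

**Lemma 1.** *A joint law $\Psi$ is attainable if and only if $[\Psi\mathbf P]=[\Psi]$. In that case, some memoryless rule converges to $\Psi$ geometrically from every start, and the marginals of $\Psi$ satisfy*

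$$\sum_{k=1}^K\Psi_k(P_k-I)=0.\tag{2}$$

Hence the attainable cold laws form a polytope $\mathcal A$. Its interior is always taken relative to the probability simplex.

**Proposition 2.** *A product $\pi_1\otimes\dots\otimes\pi_K$ is attainable if and only if $(\pi_1P_1,\dots,\pi_KP_K)$ is a permutation of $(\pi_1,\dots,\pi_K)$.*

The obstruction found by Anonymous (2027) is thus the general situation for the joint law. Equation (2), however, constrains only a sum over slots, so the hot replicas may be able to absorb the error of the cold one.

## 3 Debiasing by Swaps

### 3.1 Two Replicas

Let $K=2$ and $R=P_2$. Let $\xi=\pi P-\pi$ be the one-step defect of the cold kernel. Define

$$F=\xi\otimes\pi-\pi\otimes\xi,\qquad \Psi=\pi\otimes\nu_2+\sum_{n\ge0}\Big[\xi P^n\otimes(\nu_2-\pi)R^n+\pi P^n\otimes\xi R^n\Big].\tag{3}$$

The series converges because each second factor has total mass zero. We measure the defect, the temperature mismatch, and the hot mixing time by

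$$\varepsilon=\max_x\frac{|\xi(x)|}{\pi(x)},\qquad B=\max_x\frac{\pi(x)}{\nu_2(x)},\qquad t_{\rm hot}=\min\{n\ge1: R^n(x,y)\ge\tfrac12\nu_2(y)\ \ \forall x,y\}.$$

**Theorem 3.**

*(a) Suppose $\Psi\ge0$. After the local moves, swap the pair $(x,y)$ with probability*

$$S^\star(x,y)=\frac{F(x,y)^+}{\Psi(x,y)+F(x,y)}.$$

*Then $\mathrm{Law}(X_t)\to\pi$ geometrically from every start.*

*(b) If $\varepsilon Bt_{\rm hot}\le1/8$, then $\Psi\ge\frac14\pi\otimes\nu_2$, and $\pi$ is interior to $\mathcal A$.*

*(c) Let $\varepsilon\in(0,1)$, $B\ge1$ and $t\in\mathbb N$ satisfy $\varepsilon Bt>1$. There is a system with these values of $\varepsilon$ and $B$, and with $t_{\rm hot}\le t$, for which $\pi\notin\mathcal A$.*

The condition in (b) allows the cold chain to mix arbitrarily slowly and $\nu_1$ to be far from $\pi$. The hot kernel may be biased as well.

**Corollary 4.** *Fix $U$ and $\tau_2$. With A-DULA or AV-DULA in both slots, the rule $S^\star$ has limiting cold law exactly $\pi$ for all sufficiently small $h>0$. The same holds for the original DLS with any fixed hot step size and a sufficiently small cold step size.*

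No MH correction is used. In the second case, the bias of the cold kernel need not even vanish with its step size.

### 3.2 The Exact Price

Now let positive hot kernels $R_1,\dots,R_J$ be available. A *ladder* is any finite set of hot slots, each with a kernel $(1-\alpha)I+\alpha R_j$ for its own choice of $j$ and of the *activity* $\alpha\in(0,1]$. Its *work* is the sum of the activities, which is the expected number of hot updates per cold update. Define

$$H(\mu)=\min\Big\{\sum_j n_j(\mathcal X):\ n_j\ge0,\ \ \sum_jn_j(I-R_j)=\mu P-\mu\Big\},\tag{4}$$

where the $n_j$ are measures on $\mathcal X$.

**Theorem 5.**

*(a) If a ladder of work $w$ attains the cold law $\mu$, then $w\ge H(\mu)$.*

*(b) If $w>H(\pi)$, then $\pi$ is interior to $\mathcal A$ for some ladder of work less than $w$.*

*(c) For $w>0$, the infimum of the cold bias over all rules and all ladders of work at most $w$ is*

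$$\min\{\|\mu-\pi\|_{\rm TV}:H(\mu)\le w\}.$$

*(d) If $J=1$ and $T_y$ is the hitting time of $y$ under $R_1$, then*

$$H(\pi)=\max_y\big(\mathbb E_{\pi P}T_y-\mathbb E_\pi T_y\big).$$

By Lovász & Winkler (1995), the quantity in (d) is the least expected duration of a stopping rule that takes the hot chain from the law $\pi P$ to the law $\pi$. The price of exactness is therefore the time that the hot chain needs to undo one cold step. This time can be very large.

**Proposition 6.** *Let $U(x)=\sum_ix_i$ on $\{0,1\}^d$. Let all kernels be DLS, or all be A-DULA, with one fixed step size and arbitrary hot temperatures $\tau\ge1$. There are $c,C>0$, depending only on the step size, such that every cold law $\mu$ attainable with work $w$ satisfies*

$$\|\mu-\pi\|_{\rm TV}\ge1-C(1+w)e^{-cd}.$$

### 3.3 Effects of History

By Lemma 1, history does not enlarge $\mathcal A$. It can, however, remove the fluctuations. Let $\widehat\mu_T$ be the empirical law of $X_1,\dots,X_T$.

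**Theorem 7.** *If $\pi$ is interior to $\mathcal A$, some history-dependent rule satisfies $\mathbb E\|\widehat\mu_T-\pi\|_{\rm TV}^2\le C/T^2$ for all $T$. In particular, every cold observable has zero asymptotic bias and zero asymptotic variance.*

This applies under Theorem 3(b), and hence to any two replicas with an exact cold kernel. For comparison, Anonymous (2027, Theorem 5) obtains a strict reduction of the variance for Metropolis swaps in continuous time.

## 4 Swap Rules That See Only Energies

The rules of Section 3 observe the full state. The rules in (1) observe only energies, so they are blind to any coordinate on which $U$ does not depend.

An *extension* of a system adds a coordinate $z$ in a finite set $\mathcal Z$ with uniform law $\rho$. It consists of positive kernels $\tilde P_k$ on $\mathcal X\times\mathcal Z$ with two properties:

- the $x$-component moves according to $P_k$, whatever the value of $z$;
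- the stationary law of $\tilde P_k$ is $\nu_k\otimes\rho$.

The energy ignores $z$, so the target is $\pi\otimes\rho$. An extension changes neither the stationary bias of the local kernels nor the observed energy process.

Fix an initial law and a rule on $\mathcal X$, and run the rule on extensions by ignoring $z$. With $\tilde\mu_T$ the time-averaged cold law on $\mathcal X\times\mathcal Z$, define the worst-case bias

$$\mathfrak B=\sup_{\text{extensions}}\ \limsup_{T\to\infty}\|\tilde\mu_T-\pi\otimes\rho\|_{\rm TV}.$$

**Ancestries.** A *move* is a triple $(k,x,y)$, recording a transition $x\to y$ in slot $k$. The *ancestry* $A_t=(\omega_1,\omega_2,\dots)$ lists the moves $\omega_n=(k_n,x_n,y_n)$ of the replica that is output at time $t$, most recent first. Thus $y_1=X_t$. We pad the list with a fixed slot-1 move. An *ancestry law* is a weak limit point of $Q_T=T^{-1}\sum_{t\le T}\mathrm{Law}(A_t)$ on the compact space of move sequences.

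Let $\hat P_k(y,x)=\nu_k(x)P_k(x,y)/\nu_k(y)$ be the reversed kernels. A measure on ancestries is *reverse-consistent* if, for every $n$,

$$\mathrm{Law}(x_n\mid\omega_1,\dots,\omega_{n-1},k_n,y_n)=\hat P_{k_n}(y_n,\cdot).$$

Equivalently, it gives integral zero to each of the countably many *tests*

$$\varphi(\omega)=\mathbf 1\{\omega_1=u_1,\dots,\omega_{n-1}=u_{n-1}\}\,f(\omega_n),\tag{5}$$

where the $u_j$ are moves and $f(k',x',y')=\mathbf 1\{k'=k,y'=y\}\big(\mathbf 1\{x'=x\}-\hat P_k(y,x)\big)$ for some $(k,x,y)$.

Let $\ell=\min\{n:k_n=1\}$. The map $\theta\omega=(\omega_{\ell+1},\omega_{\ell+2},\dots)$ gives the ancestry at the same replica's previous output. Let $\Gamma$ be the event that $N^{-1}\sum_{i=1}^N\varphi(\theta^i\omega)\to0$ for every test. Set

$$q_*=\inf\{Q(\Gamma):Q\text{ is an ancestry law}\}.$$

**Theorem 8.** *For every swap rule,*

$$\mathfrak B=\sum_x\big(\pi(x)-q_*\nu_1(x)\big)^+.$$

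*Moreover, $q_*=1$ if and only if every ancestry law is reverse-consistent, and in that case $\mu_T\to\nu_1$.*

Two consequences are immediate. First, $\mathfrak B\ge\|\nu_1-\pi\|_{\rm TV}$, and the inequality is strict for any rule that changes the limiting cold law. In the worst case, no energy-based rule has less bias than never swapping. Second, if the cold kernel is exact, then $\mathfrak B=1-q_*$. A rule is then unbiased on all extensions exactly when its ancestry laws are reverse-consistent.

**Corollary 9.** *Let $K=2$. Suppose that the swap probability is a fixed function of the pairs just before and just after the local moves, and is positive when these four states coincide. Then $q_*\in\{0,1\}$. Hence either $\mathfrak B=1$, or $\mu_T\to\nu_1$ and $\mathfrak B=\|\nu_1-\pi\|_{\rm TV}$.*

## 5 Worked Examples

Both examples use the target of Anonymous (2027, Appendix D.2), with $\mathcal X=\{0,1\}$, $U(x)=x$ and $\tau_2=2$.

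**Biased Kernels, Exact Output.** The DLS kernels in that example have

$$P(0,1)=\tfrac12,\quad P(1,0)=\tfrac1{1+e},\quad R(0,1)=\tfrac1{1+e^{1/4}},\quad R(1,0)=\tfrac1{1+e^{3/4}}.$$

Thus $\nu_1(1)\approx0.650$, while $\pi(1)\approx0.731$. Summing the geometric series in (3) gives $\Psi\approx(0.1472,\,0.1217,\,0.3576,\,0.3735)$ on $(00,01,10,11)$, and $F(0,1)\approx0.0621$. So Theorem 3(a) applies. Swapping the pair $(0,1)$ with probability $S^\star(0,1)\approx0.338$, and no other pair, makes the cold chain exact.

**Exact Kernels, Maximal Bias.** Let $P_k(x,\cdot)=\pi_{\tau_k}$ and use $\tilde S$. Under $\Pi=\pi\otimes\pi_{\tau_2}$, we have $\mathbb P(\Delta=1)=r\,\mathbb P(\Delta=-1)$. It follows that $\mathbb E[\tilde S\mid\Delta'=1]=1/r$ and $\mathbb E[\tilde S\mid\Delta'=-1]=1$. Hence $\Pi$ is stationary, and no bias is visible on $\mathcal X$.

After a cold move $x\to1$, however, the probability of not swapping is

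$$1-\mathbb E\min\{1,r^{-(x-x')-(1-y')}\},$$

where $x',y'\sim\pi_{\tau_2}$ are independent. This is strictly larger for $x=1$ than for $x=0$, so reverse-consistency fails at $n=1$. By Corollary 9, $\mathfrak B=1$. The rule $\tilde S$ can therefore have bias arbitrarily close to one even when every local kernel is exact.

## 6 Conclusion

Swaps essentially never repair the joint law of biased replicas. They can repair the cold marginal, and the hot work required is $H(\pi)$. The repair depends on seeing the full state, since a rule that sees only energies cannot lower the worst-case bias. Open directions include structured targets with small $H(\pi)$ and efficient approximations of $S^\star$.

## A Discussion

**Computational cost.** Like the impossibility result that prompted them, the results of Section 3 place no computational limit on the rule. Our constructions use the kernels and enumerate the state space, and $H$ counts only local updates. We do not propose them as a practical substitute for MH correction in high dimension.

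**Scope of the worst case.** The extensions in Section 4 are general Markov kernels. Those constructed below need not be reversible or factorized. Theorem 8 rules out guarantees based only on the observed dynamics and the stationary accuracy of the local kernels. It leaves room for guarantees that use further structure.

## B Proofs and Supporting Results

Throughout, $e_x$ is the point mass at $x$, and $c,C$ are positive constants that may change from line to line.

### B.1 Proofs Omitted in Section 2

*Proof of Lemma 1.* Let $\Psi^{(t)}$ be the joint law after round $t$. Permutations preserve the unordered collection, so $[\Psi^{(t+1)}]=[\Psi^{(t)}\mathbf P]$. Averaging over $t$ proves necessity.

Conversely, suppose $[\Psi\mathbf P]=[\Psi]$. This law has full support. After the local moves, redraw the order of the states from $\Psi$ conditioned on the unordered collection. This rule leaves $\Psi$ invariant.

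If $p$ is the smallest entry of the kernels, a given constant configuration is reached from anywhere in one round with probability at least $p^K$. Doeblin's condition gives convergence at rate $(1-p^K)^t$. This rate holds for every time-homogeneous memoryless rule.

Finally, the number of replicas at a state is a function of the unordered collection. Equating its means under $\Psi$ and $\Psi\mathbf P$ gives (2). □

*Proof of Proposition 2.* The generating polynomial of the counts under $\mu_1\otimes\dots\otimes\mu_K$ is $\prod_k\sum_x\mu_k(x)s_x$. Its factors are linear and equal one at $s\equiv1$. By unique factorization, the polynomial determines the $\mu_k$ up to order. Now apply Lemma 1. □

### B.2 Proofs Omitted in Section 3

*Proof of Theorem 3.* **(a)** The series in (3) is $\sum_ns\mathbf P^n$, where $s=\xi\otimes\nu_2-F$. Therefore

$$\Psi\mathbf P-\Psi=\xi\otimes\nu_2-s=F.$$

Each term of the series has zero first marginal, so the first marginal of $\Psi$ is $\pi$. Since $\Psi\ge0$ and $\Psi+F=\Psi\mathbf P>0$, we have $S^\star\in[0,1]$.

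Start from $\Psi$. The local moves produce $\Psi+F$. The swap removes mass $F(x,y)^+$ from $(x,y)$ and brings in $F(y,x)^+=F(x,y)^-$. This restores $\Psi$, and Doeblin's condition gives convergence.

**(b)** Put $t=t_{\rm hot}$. Write $R^t=\frac12\mathbf 1\nu_2+\frac12R'$, where $R'$ is stochastic and preserves $\nu_2$. If $v$ has mass zero and $|v|\le b\nu_2$, it follows that

$$|vR^n|\le b\,2^{-\lfloor n/t\rfloor}\nu_2.$$

We apply this with $|\nu_2-\pi|\le B\nu_2$ and $|\xi|\le\varepsilon B\nu_2$. For the cold factors, $\pi P\le(1+\varepsilon)\pi$ gives $\pi P^n\le(1+\varepsilon)^n\pi$ and $|\xi P^n|\le\varepsilon(1+\varepsilon)^n\pi$. Since $B\ge1$, we have $\varepsilon t\le1/8$. Hence

$$\Big|\frac{\Psi}{\pi\otimes\nu_2}-1\Big|\le2\varepsilon B\sum_{n\ge0}(1+\varepsilon)^n2^{-\lfloor n/t\rfloor}\le2\varepsilon Bt\,\frac{e^{1/8}}{1-e^{1/8}/2}\le6\varepsilon Bt\le\frac34.$$

Formula (3) is continuous in the target. It therefore stays positive for all targets near $\pi$, and these are attainable by (a).

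**(c)** On $\{0,1\}$, take $\pi$ uniform, $P(x,1)=(1-\varepsilon)/2$, $\nu_2(1)=1/(2B)$ and $R=(1-\frac1t)I+\frac1t\mathbf 1\nu_2$. Then $t_{\rm hot}\le t$, because $(1-1/t)^t\le1/2$. If $\pi$ were attainable with hot marginal $\Psi_2$, equation (2) at state 1 would give

$$\frac\varepsilon2=\frac{\nu_2(1)-\Psi_2(1)}t\le\frac1{2Bt},$$

which contradicts $\varepsilon Bt>1$. □

*Proof of Corollary 4.* By Anonymous (2027, Theorem 1 and Proposition 2), both samplers have kernels $I+hQ_\tau+O(h^{1+\gamma})$, where $\gamma>0$ and $Q_\tau$ is an irreducible generator with $\pi_\tau Q_\tau=0$. Thus $\varepsilon=O(h^{1+\gamma})$. Also $\nu_2\to\pi_{\tau_2}$, so $B=O(1)$. Since $R^{\lceil s/h\rceil}\to e^{sQ_{\tau_2}}$ for each $s$, we have $t_{\rm hot}=O(1/h)$. Hence $\varepsilon Bt_{\rm hot}=O(h^\gamma)$.

For the original DLS, $B$ and $t_{\rm hot}$ are fixed, while $P\to I$ gives $\varepsilon\to0$. □

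*Proof of Theorem 5.* Let $\sigma_j$ be the stationary law of $R_j$. The map $v\mapsto v(I-R_1)$ is invertible on measures of mass zero. Adding a multiple of $\sigma_1$ to a solution makes it nonnegative. So (4) is always feasible, and $H$ is a finite, convex, piecewise linear function.

**(a)** Let $n_j$ be the sum of $\alpha_k\Psi_k$ over the slots that use $R_j$. By (2), these measures are feasible in (4), and their total mass is $w$.

**(b) The ladder.** Take an optimizer for $H(\pi)$ and add a small multiple of $\sigma_j$ to each $n_j$. We obtain strictly positive feasible measures with masses $w_j$ and $\sum_jw_j<w$. For $\mu$ near $\pi$, add to $n_1$ the mass-zero solution of $v(I-R_1)=(\mu-\pi)(P-I)$. This gives positive measures $n_j^\mu$ that are feasible for $\mu$ and have the same masses $w_j$.

For each $j$, use $\lceil w_j\rceil$ *worker* slots of type $j$ with activity $w_j/\lceil w_j\rceil$. Let $L$ be the number of workers plus one. Add $m$ *storage* slots with kernel $R_\alpha=(1-\alpha)I+\alpha R_1$, where $\alpha=m^{-5/4}$. The work is $\sum_jw_j+m^{-1/4}$, which is less than $w$ for large $m$. This ladder does not depend on $\mu$.

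**An approximate rule.** Fix $\mu$ near $\pi$ and repeat the following two phases.

1. Make no swaps for $\lceil m^{4/3}\rceil$ rounds.
2. In each of the next $\lceil m^{3/2}\rceil$ rounds, independently draw a state from $\mu$ for the cold slot and from $n_j^\mu/w_j$ for each worker of type $j$. Fill these slots with replicas holding the drawn states, and put the others in storage.

Phase 2 is possible while every state is held by at least $L$ replicas. If this condition fails, stop swapping until the period ends.

Let $N_t$ count the replicas at each state. Set $D_t=N_t-(m+L)\sigma_1$ and $\|v\|^2=\sum_xv(x)^2/\sigma_1(x)$. Condition on the history at the start of a period. The following estimates are uniform in that history.

During phase 1, the storage replicas evolve independently. Each ends within $o(1)$ of $\sigma_1$, because $\alpha m^{4/3}\to\infty$. Thus $\mathbb E\|D\|^2=o(m^2)$ when phase 2 begins.

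During phase 2 and before failure, the cold slot and the workers contribute the drift

$$\mu(P-I)+\sum_jn_j^\mu(R_j-I)=0.$$

Conditionally on the history before the draws, we therefore have $\mathbb E D_{t+1}=D_tR_\alpha+O(\alpha)$. At most $L+\mathrm{Bin}(m,\alpha)$ replicas change state, so the conditional variance is bounded. Jensen's inequality gives $\|vR_\alpha\|\le\|v\|$, and $\alpha\|D_t\|$ is bounded. Hence, under the same conditioning,

$$\mathbb E\|D_{t+1}\|^2\le\|D_t\|^2+C.$$

For large $m$, failure forces $\|D_t\|\ge cm$. By optional stopping, its probability is at most $(o(m^2)+Cm^{3/2})/(cm)^2=o(1)$. Phase 1 takes a vanishing fraction of the period. So $\mathcal A$ contains a law within $o(1)$ of $\mu$.

**Exactness.** Apply this to the vertices of a small simplex with $\pi$ in its interior. For large $m$, the attainable approximations of these vertices still have $\pi$ in the interior of their convex hull. Since $\mathcal A$ is convex, (b) follows.

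**(c)** The lower bound is (a). If $H(\mu)\le w$, then $(1-s)\mu+s\nu_1$ has full support and price at most $(1-s)w$, because $H(\nu_1)=0$. Apply (b) to this target and let $s\downarrow0$.

**(d)** Let $g_y(x)=\mathbb E_xT_y$. Kac's return-time formula gives $(I-R_1)g_y=1-\mathbf 1_{\{y\}}/\sigma_1(y)$. Any solution of $n(I-R_1)=\pi P-\pi$ therefore satisfies

$$(\pi P-\pi)(g_y)=n(\mathcal X)-\frac{n(y)}{\sigma_1(y)}.$$

Solutions differ by multiples of $\sigma_1$, so the smallest nonnegative one vanishes at some state. Maximizing over $y$ proves the formula. □

*Proof of Proposition 6.* The odds of an upward and a downward flip are $hr_+$ and $hr_-$, with $h<1$. Here $r_\pm=e^{\pm1/(2\tau)}$ for DLS, and $r_\pm=(1+e^{\mp1/\tau})^{-1}$ for A-DULA.

Let $a$ and $b$ be the upward and downward flip probabilities at $\tau=1$. Raising $\tau$ lowers the first and raises the second. Since $h^2r_+r_-<1$, we have $\kappa:=a+b<1$. Moreover,

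$$\frac ab=e\,\frac{1+hr_-}{1+hr_+}<e,$$

so $m_*:=a/\kappa$ is less than $p:=e/(1+e)$.

Let $\bar x=d^{-1}\sum_ix_i$, $u=(p-m_*)/3$, and $g(x)=(\bar x-m_*-u)^+\in[0,1]$. Under any of the kernels $T$, the next state $y$ satisfies $\mathbb E\bar y\le\bar x-\kappa(\bar x-m_*)$. By Hoeffding's inequality, $\bar y$ exceeds this bound by more than $\kappa u$ with probability at most $\delta=e^{-2\kappa^2u^2d}$. Outside that event, $g(y)\le(1-\kappa)g(x)$. Thus $(T-I)g\le\delta-\kappa g$.

Equation (2) now gives $\kappa\mu(g)\le(1+w)\delta$. The event $\{\bar x\ge m_*+2u\}$ therefore has $\mu$-probability at most $(1+w)\delta/(\kappa u)$. Its $\pi$-probability is at least $1-e^{-2u^2d}$. □

*Proof of Theorem 7.* Let $D=\sum_{s\le t}(e_{X_s}-\pi)$, with Euclidean norm $|D|$. Choose $c>0$ such that $\pi-cv\in\mathcal A$ for every unit vector $v$ of mass zero.

Divide time into blocks of $b$ rounds. At the start of a block, set $v=D/|D|$, choosing any such $v$ if $D=0$. During the block, use the memoryless rule of Lemma 1 with cold law $\pi-cv$.

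Let $Y$ be the increment of $D$ over the block, so that $|Y|\le2b$. The uniform Doeblin bound gives $\mathbb E\langle Y,v\rangle\le-cb+C$, conditionally on the past. Fix $b$ so that this is at most $-2$. Since

$$|D+Y|\le|D|+\langle Y,v\rangle+\frac{|Y|^2}{2|D|},$$

the conditional drift of $|D|$ is at most $-1$ when $|D|\ge2b^2$. The increments are bounded, so for small $\lambda>0$ a Taylor expansion yields

$$\mathbb E\big[e^{\lambda|D+Y|}\mid\text{past}\big]\le(1-\lambda/2)\,e^{\lambda|D|}+C.$$

Iterating bounds $\mathbb Ee^{\lambda|D|}$ uniformly over the ends of blocks, and hence over all times. Finally, $D=T(\widehat\mu_T-\pi)$ at time $T$. □

### B.3 Proofs Omitted in Section 4

Fix an ancestry law $Q$ and a subsequence along which $Q_T\to Q$. Put $q=Q(\Gamma)$.

**Lemma 10.** *Under $Q$, $\ell$ is finite almost surely and $\theta$ preserves the measure. Given $\theta\omega$, the move $\omega_\ell=(1,x,y)$ has $x=y_1(\theta\omega)$ and $y\sim P(x,\cdot)$.*

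*Proof.* Over the output times $t$ of a single replica, the intervals $(t-\ell(A_t),t]$ are disjoint. Thus $\sum_{t\le T}\ell(A_t)\le K(T+1)$, which gives $Q(\ell>n)\le K/n$. In particular, $\omega\mapsto(\theta\omega,\omega_\ell)$ is continuous $Q$-almost everywhere.

Let $C_s$ be the cold move in round $s$. If $s<t$ are successive output times of one replica, then

$$(\theta A_t,\omega_\ell(A_t))=(A_s,C_{s+1}).$$

This matching omits at most $K$ values of $t$ and $K$ values of $s$ in $[1,T]$. The time-averaged laws of the two pairs therefore have the same limit. Given $A_s$, the move $C_{s+1}$ starts at $X_s$ and follows $P$. The remaining claims follow. □

Every extension has the form $\tilde P_k((x,z),(y,z'))=P_k(x,y)G_{k,x,y}(z,z')$, with positive stochastic matrices $G$. The stationarity of $\nu_k\otimes\rho$ is equivalent to

$$\sum_x\hat P_k(y,x)\,\rho G_{k,x,y}=\rho\qquad\text{for all }k,y.\tag{6}$$

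Given the history on $\mathcal X$, including the permutations, the $z$-coordinate of a replica evolves by the matrices of its moves. Products of these positive matrices forget their initial law at a uniform geometric rate. Hence $\lambda_\omega=\lim_n\rho G_{\omega_n}\cdots G_{\omega_1}$ exists and is continuous in $\omega$. Along the subsequence,

$$\tilde\mu_T\to\tilde\mu:=\int e_{y_1}\otimes\lambda_\omega\,dQ.\tag{7}$$

**Lemma 11.** *The restriction of $Q$ to $\Gamma$ is reverse-consistent, and it contributes exactly $q\,\nu_1\otimes\rho$ to (7). If $Q$ itself is reverse-consistent, the $z$-marginal of $\tilde\mu$ is $\rho$.*

*Proof.* By Birkhoff's theorem, the averages of a test $\varphi$ converge to its conditional expectation $\bar\varphi$ given the invariant events. The event $\Gamma$ is invariant, so $\int_\Gamma\varphi\,dQ=\int_\Gamma\bar\varphi\,dQ=0$. This proves reverse-consistency.

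Let $Q'$ be any reverse-consistent measure, with $y_1$-marginal $\mu'$. In $\int e_{y_1}\otimes\rho G_{\omega_n}\cdots G_{\omega_1}\,dQ'$, averaging over $x_n$ replaces $\rho G_{\omega_n}$ by $\rho$, by (6). Repeating this step shows that the integral equals $\mu'\otimes\rho$ for every $n$. Letting $n\to\infty$ with $Q'=Q$ proves the last claim.

Now take $Q'=Q|_\Gamma$. By Lemma 10 and the invariance of $\Gamma$, the endpoints of $\omega_\ell$ have measure $\mu'(x)P(x,y)$. The event $\{\ell=n\}$ depends only on $k_1,\dots,k_n$. By reverse-consistency, the same measure is therefore $\beta(y)\hat P_1(y,x)$, where $\beta$ is its second marginal. Since $P>0$,

$$\frac{\mu'(x)}{\nu_1(x)}=\frac{\beta(y)}{\nu_1(y)}\qquad\text{for all }x,y.$$

Thus $\mu'=q\nu_1$. □

**Lemma 12.** *For every $\delta>0$, there are an extension and a set $E\subset\mathcal Z$ such that $\rho(E)<\delta$ and $\int_{\Gamma^c}\lambda_\omega(E^c)\,dQ<\delta$.*

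*Proof.* **Choice of tests.** Almost everywhere on $\Gamma^c$, some limit $\bar\varphi$ is nonzero. Choose tests $\varphi_1,\dots,\varphi_M$ and $\kappa>0$ such that

$$Q\big(\Gamma^c\cap\{\max_i|\bar\varphi_i|\le2\kappa\}\big)<\delta/2.$$

**The register.** For each chosen test, written as in (5), take signs $a_1,\dots,a_n,b_1,\dots,b_N\in\{\pm1\}$. Let $z$ consist of all these signs. At a move $u$, update them simultaneously as follows.

1. Pick one of the $M$ tests uniformly. Draw its new $a_n$ with mean $f(u)$. For every other test, draw the new $a_n$ fairly.
2. For each test and each $j<n$, the new $a_j$ is the old $a_{j+1}$ if $u=u_j$. Otherwise it is a fresh fair sign.
3. If $u$ is a slot-1 move, replace each $(b_1,\dots,b_N)$ by the old $(a_1,b_1,\dots,b_{N-1})$. Otherwise leave it unchanged.

No old sign is used twice. If the old signs are uniform, then for every $u$ the signs produced in steps 2 and 3 are uniform and independent of those produced in step 1. The latter have joint law

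$$2^{-M}\Big(1+\frac1M\sum_{i=1}^Ms_if_i(u)\Big),\qquad s\in\{\pm1\}^M.$$

Averaging over $x\sim\hat P_k(y,\cdot)$ makes this law uniform. So (6) holds.

**Detection.** For almost every $\omega$, finitely many recent moves and their coins determine the whole register. For a given test, the signs $b_1,\dots,b_N$ are conditionally independent given $\omega$, and $b_j$ has mean $\varphi(\theta^j\omega)/M$. Their average therefore converges in probability to $\bar\varphi/M$ as $N\to\infty$. Under $\rho$, it converges to zero.

Let $E$ be the set on which one of the $M$ averages exceeds $\kappa/M$ in absolute value. Both required inequalities hold for large $N$.

**Positivity.** Replace each $G$ by $(1-s)G+s\mathbf 1\rho$. This preserves (6) and makes all entries positive. Since the original register depends on finitely many moves, $\lambda_\omega$ converges almost surely to its original value as $s\downarrow0$. The inequalities persist for small $s>0$. □

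*Proof of Theorem 8.* For any extension, Lemma 11 gives $\tilde\mu\ge q\,\nu_1\otimes\rho$. Hence

$$\|\tilde\mu-\pi\otimes\rho\|_{\rm TV}=\sum_{x,z}\big(\pi\otimes\rho-\tilde\mu\big)^+(x,z)\le\sum_x\big(\pi(x)-q\nu_1(x)\big)^+.$$

Every subsequence of $Q_T$ has a convergent subsequence, so this proves the upper bound on $\mathfrak B$.

For the lower bound, use the extension of Lemma 12 and let $V=\{x:\pi(x)>q\nu_1(x)\}$. Then

$$(\pi\otimes\rho)(V\times E^c)\ge\pi(V)-\delta,\qquad\tilde\mu(V\times E^c)\le q\nu_1(V)+\delta.$$

Let $\delta\downarrow0$ and take the supremum over $Q$.

If $q=1$, Lemma 11 shows that $Q$ is reverse-consistent and has $y_1$-marginal $\nu_1$. Conversely, let $Q$ be reverse-consistent. Lemmas 11 and 12 give

$$1-q-\delta\le\tilde\mu(\mathcal X\times E)=\rho(E)<\delta$$

for every $\delta>0$, so $q=1$. Applying this to every ancestry law completes the proof. □

*Proof of Corollary 9.* Tag one replica. Let $W_t$ record the pairs before and after the local moves of round $t$, the slot of the tagged replica during those moves, and whether a swap follows. This is a finite Markov chain.

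Fix $x_0\in\mathcal X$. Consider the value of $W_t$ in which all four states equal $x_0$, the tagged replica is in slot 1, and a swap occurs. By positivity of the kernels and the hypothesis on the rule, this value is accessible from every other. So the chain has one recurrent class, and its stationary version is ergodic.

Both replicas have this same stationary version. The ancestry law $Q$ is therefore unique. It is the law of the tagged replica's past moves in the stationary chain, conditioned on that replica being the current output.

The map $\theta$ is a factor of the first-return map of the backward shift to this event. First-return maps of ergodic systems are ergodic, so $Q(\Gamma)\in\{0,1\}$. Theorem 8 gives the two alternatives. □
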